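# The Gradient Complexity of an Adaptive Sample Size Stage: Higher-Order Rates from First-Order Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sample size methods rest on one fact: consecutive empirical risks are uniformly close in value. We determine what this fact is worth without strong convexity. Let $f$ be convex with an $M_p$-Lipschitz $p$-th derivative, and let a known convex function $g$ be within $V$ of $f$ on a ball of radius $R$. The minimizer of $g$ has error at most $2V$ for $f$. We prove that reducing the error to $V$, or to any fixed fraction of $V$, takes
$$\Theta\big((M_pR^{p+1}/V)^{2/(3p+1)}\big)$$
evaluations of $f$ and its gradient, in the worst case over the dimension. This is the optimal rate of methods that compute $p$ derivatives, yet our method computes only one. It inherits a sublevel set of the previous risk instead of only its minimizer. The lower bound holds even for randomized methods that see all derivatives. For logistic regression, the number of evaluations per doubling is independent of the sample size and the dimension. When work on the smaller samples is also charged, the cost of reaching accuracy $N^{-\alpha}$ from closeness in value alone is $N^{1+\Theta(\alpha/p)}$.

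## 1 Introduction

A learning algorithm minimizes an empirical risk $L_n$ in place of an unknown expected risk $L$. The two differ by a statistical error $V_n\propto n^{-\alpha}$, so there is little reason to optimize $L_n$ beyond accuracy $V_n$. Adaptive sample size methods use this observation repeatedly. They solve a small problem to its statistical accuracy, double the sample, and continue from the previous solution [2, 3].

The cost of such a method depends on how often each stage evaluates the gradient of the enlarged risk. For smooth convex losses, Mokhtari and Ribeiro [3] obtain $O(n^{\alpha/2})$ evaluations by regularization and acceleration. AlQuabeh, AlBreiki and Azizov [1] ask whether sublinearly convergent algorithms can do much better, and propose a count that is independent of $n$.

Their argument assumes that $T$ iterations multiply the initial function gap by $T^{-\zeta}$. Restarting such an algorithm would give linear convergence, which is impossible without further assumptions. Indeed, suppose a deterministic first-order method could halve any gap $V$ with $O(V^{-\gamma})$ evaluations, for some $\gamma<1/2$. Chaining the halvings would contradict the classical lower bound for convex quadratics [4]. A good starting point is therefore not enough, however smooth the loss is.

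The previous stage, however, supplies a whole function that is close to the new risk. We find the exact complexity of a stage when this function may be used. The table gives the number of gradients of $L_n$ per doubling when the $p$-th derivative of the loss is Lipschitz.

| Method | $p=1$ | $p=2$ | $p=3$ | General $p$ |
|---|---|---|---|---|
| Warm-started acceleration [3] | $n^{\alpha/2}$ | $n^{\alpha/2}$ | $n^{\alpha/2}$ | $n^{\alpha/2}$ |
| Hessian similarity [7] with interpolation | $n^{\alpha/2}$ | $n^{\alpha/3}$ | $n^{\alpha/4}$ | $n^{\alpha/(p+1)}$ |
| **This paper, upper and lower bounds** | $n^{\alpha/2}$ | $n^{2\alpha/7}$ | $n^{\alpha/5}$ | $n^{2\alpha/(3p+1)}$ |

Statistical preconditioning also uses a small sample as a model of a large one [5, 6, 7], but it assumes that the Hessians are close. The second row results from deducing Hessian closeness from closeness in value, as in Section 4.2. Our theorem shows that this route is suboptimal for every $p\ge2$. Recent work on multi-fidelity optimization studies oracles whose price grows with their accuracy [8] and the allocation of iterations in warm-start schemes [9].

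The exponent $2/(3p+1)$ is known as the optimal one for methods with a $p$-th order oracle [10, 11, 12, 13]. Nesterov [14] showed that a second-order oracle can attain third-order rates. To our knowledge, it has not been shown before that a model accurate only in value lets a first-order oracle attain these rates for every $p$.

## 2 Problem Definition

Let $\mathcal H=\{w\in\mathbb R^d:\|w\|\le R\}$, with the Euclidean norm. For independent samples $z_1,z_2,\dots$ from a distribution $\mathcal D$, put
$$L(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w;z),\qquad L_n(w)=\frac1n\sum_{i=1}^n\ell(w;z_i).$$

### 2.1 Computational complexity

A *query* returns the value and the gradient of a function at one point. We use two measures of cost.

- The *stage complexity* counts queries to the new risk. Computation with the previous risk is free. This counts, for example, communication rounds when a server stores only the smaller sample.
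- The *total complexity* charges $n$ for every query to $L_n$, at every sample size.

### 2.2 General Model

Write $g$ for the previous risk and $f$ for the new one. Write $\operatorname{osc}h=\max_{\mathcal H}h-\min_{\mathcal H}h$. We call $f$ and $g$ *$V$-close* if
$$\operatorname{osc}(f-g)\le 2V.$$
This holds whenever $|f-g|\le V$ on $\mathcal H$.

The algorithm knows $g$, $V$, $R$ and the smoothness parameters. It must find a point with $f(w)-f^*\le\varepsilon$, where $f^*=f(w^*)=\min_{\mathcal H}f$. No other relation between $f$ and $g$ is assumed. Thus $g$ may also come from a coreset, from dependent or shifted data, or from a coarse simulation.

### 2.3 Statistical Error Minimization

As in [1, 3], the statistical accuracy is a bound
$$\mathbb E\sup_{\mathcal H}|L_n-L|\le V_n=V_1n^{-\alpha},\tag{1}$$
and we take $0<\alpha\le1/2$. The following assumptions on a loss pass to its averages.

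**Assumption 1 (Lipschitz continuity).** The function is $G$-Lipschitz on $\mathcal H$.

**Assumption 2 (Convexity).** The function is convex and differentiable on $\mathbb R^d$.

**Assumption 3 (Smoothness).** Its gradient is $M_1$-Lipschitz.

**Assumption 4 (Smoothness of order $p$).** Its restriction to every line, parametrized at unit speed, has an $M_p$-Lipschitz $p$-th derivative. Here $p\ge1$ is an integer.

For convex functions, Assumption 4 with $p=1$ is Assumption 3. The main upper bound uses only Assumptions 2 and 4.

## 3 Methodology

We first use the previous risk to find a convex set on which the new risk has a small range. On short segments of this set, the new risk is nearly a polynomial. A polynomial with a small range has small curvature, and this is what makes gradient information sufficient.

### 3.1 Adaptive Sample Size

Let $w_g$ minimize $g$ over $\mathcal H$. The object passed to the next stage is
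$$K=\{w\in\mathcal H:\ g(w)\le g(w_g)+2V\}.$$
Put $\Omega=4V$.

**Theorem 1.** *Let $f$ and $g$ be convex and $V$-close. Then $K$ is compact and convex, and it contains $w^*$. Moreover, $f(w_g)-f^*\le2V$, and $f-f^*\le\Omega$ on $K$.*

*Proof.* Closeness gives
$$g(w^*)-g(w_g)\le f(w^*)-f(w_g)+2V\le2V,$$
so $w^*\in K$. For every $w\in\mathcal H$ it also gives
$$f(w)-f(w^*)\le g(w)-g(w^*)+2V\le g(w)-g(w_g)+2V.$$
Both remaining bounds follow. ∎

Write $D(y',y)=f(y')-f(y)-\langle\nabla f(y),y'-y\rangle$. Smoothness enters the analysis through one condition, with an integer $k\ge1$ and a constant $C\ge1$. For all $y,y'\in K$ with $\|y'-y\|\le Rk^{-3/2}$ and all $t\in[0,1]$, we require
$$D\big(y+t(y'-y),\,y\big)\le Ct^2\Big(D(y',y)+\frac\Omega k\Big).\tag{2}$$

**Lemma 1.** *Let $f$ satisfy Assumption 2.*

*(a) Under Assumption 4, condition (2) holds with $C=3p^4$ whenever $k\ge(M_pR^{p+1}/\Omega)^{2/(3p+1)}$.*

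*(b) If $f$ is an average of logistic losses $\log(1+e^{-\langle a_i,w\rangle})$ with $\|a_i\|\le\beta$, then (2) holds with $C=3$ whenever $k\ge(\beta R)^{2/3}$.*

*Proof.* Let $b(t)$ be the left side of (2). It is convex and $b(0)=b'(0)=0$. Hence $0\le b(t)\le b(1)=D(y',y)$ on $[0,1]$.

(a) Let $P$ be the Taylor polynomial of $b$ of degree $p$ at zero. Then
$$|b(t)-P(t)|\le M_pR^{p+1}k^{-3(p+1)/2}\,t^{p+1}\le\frac\Omega k\,t^2.$$
So $|P|\le b(1)+\Omega/k$ on $[0,1]$.

Markov's polynomial inequality states that $\max_{[0,1]}|P'|\le2p^2\max_{[0,1]}|P|$ for polynomials of degree at most $p$ [15]. Applying it twice gives $|P''|\le4p^4(b(1)+\Omega/k)$. Since $P(0)=P'(0)=0$,
$$b(t)\le2p^4\Big(b(1)+\frac\Omega k\Big)t^2+\frac\Omega k\,t^2.$$

(b) The function $\psi(r)=\log(1+e^{-r})$ satisfies $|\psi'''|\le\psi''$, a property exploited in [16]. Therefore $|b'''|\le\beta\|y'-y\|\,b''\le b''$. It follows that $\max b''\le e\min b''$ on $[0,1]$, and
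$$b(t)\le\tfrac12t^2\max b''\le e\,t^2\,b(1).\qquad∎$$

### 3.2 Computational Complexity

**Theorem 2.** *Let $f$ and $g$ be convex and $V$-close, let $f$ be differentiable and satisfy (2), and let $0<\varepsilon\le2V$. Algorithm 1 returns $w\in\mathcal H$ with $f(w)-f^*\le\varepsilon$ after*
$$O\Big(Ck\,\frac V\varepsilon\log\frac{4V}\varepsilon\Big)$$
*queries to $f$, with an absolute implied constant. In particular, under Assumption 4 and for a fixed ratio $V/\varepsilon$, the stage complexity is*
$$O\Big(p^4\big[1+(M_pR^{p+1}/V)^{2/(3p+1)}\big]\Big).$$

Below, $\Pi_K$ is the Euclidean projection onto $K$. Computing it involves only $g$.

---

**Algorithm 1: One stage with an inherited sublevel set**

Set $x=w_g$ and query $f$ there. For $j=0,\dots,\lceil\log_2(\Omega/\varepsilon)\rceil-1$, perform the following *phase*.

1. Set $\delta=\Omega/(6\cdot2^j)$, $\lambda=\delta k/R^2$ and $u=\Pi_K(0)$.
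2. Run the inner routine $4k$ times.
3. Replace $x$ by the best point queried so far.

Return $x$.

*Inner routine.* Set $w=u$ and repeat:

- **(a)** Query $f$ at $y=x+(w-x)/k$. If $f(y)\le f(x)-\delta/k$, set $x\leftarrow y$ and exit.
- **(b)** Compute
$$s=\Pi_K\Big(u-\frac{\nabla f(y)}{2\lambda}\Big),\qquad\Gamma=\langle\nabla f(y),w-s\rangle+\lambda\|w-u\|^2-\lambda\|s-u\|^2.$$
If $\Gamma\le\delta$, set $u\leftarrow s$ and exit.
- **(c)** Set
$$w\leftarrow w+\frac{\delta}{8C(\Omega+\sqrt{\delta\Gamma})}\,(s-w).$$

---

The subproblem behind the inner routine is that of the contracting proximal method [17]. Step (c) is a conditional gradient step [18] in which the quadratic term is not linearized. The length scale $Rk^{-3/2}$ also governs acceleration with a ball oracle [19]. The new point is that, on $K$, each subproblem costs a number of gradients that depends only on $C$ and $\Omega/\delta$.

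*Proof of Theorem 2.* All points $x,u,w,y,s$ lie in $K$.

**Step 1: the subproblem.** Fix a call of the inner routine, so that $x$ and $u$ are fixed. Define
$$F(v)=k\Big[f\Big(x+\frac{v-x}k\Big)-f(x)\Big]+\lambda\|v-u\|^2.$$
Convexity and Theorem 1 give $F(u)\le f(u)-f(x)\le\Omega$.

At the current $w$, put $Q(v)=\langle\nabla f(y),v\rangle+\lambda\|v-u\|^2$. The point $s$ minimizes $Q$ over $K$, and $\Gamma=Q(w)-Q(s)$. Strong convexity gives
$$Q(v)\ge Q(s)+\lambda\|v-s\|^2\qquad(v\in K).\tag{3}$$
Convexity of $f$ gives $F(w)-F(v)\le Q(w)-Q(v)$. Consequently,
$$\lambda\|w-s\|^2\le\Gamma,\qquad F(w)-\min_KF\le\Gamma.\tag{4}$$

**Step 2: step (c) decreases $F$.** Suppose inductively that $F(w)\le\Omega$, and that neither exit occurs. Then $k(f(x)-f(y))<\delta<\Gamma$. The definition of $F$ gives $\lambda\|w-u\|^2\le\Omega+\delta$. Using $\|s-u\|^2\le2\|s-w\|^2+2\|w-u\|^2$ and (4), we obtain
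$$\langle\nabla f(y),w-s\rangle=\Gamma+\lambda\|s-u\|^2-\lambda\|w-u\|^2\le3\Gamma+\Omega+\delta.\tag{5}$$

Set
$$\theta=\sqrt{\delta/\Gamma}<1,\qquad\mu=\theta\Gamma=\sqrt{\delta\Gamma},\qquad w'=w+\theta(s-w),\qquad y'=x+\frac{w'-x}k.$$
Both $w'$ and $y'$ lie in $K$. By (4),
$$\|y'-y\|\le\frac1k\sqrt{\delta/\lambda}=Rk^{-3/2},$$
so (2) applies. Also, $k(f(y')-f(x))\le f(w')-f(x)\le\Omega$. Together with (5), this gives
$$\begin{aligned}
kD(y',y)&=k\big(f(y')-f(x)\big)+k\big(f(x)-f(y)\big)+\theta\langle\nabla f(y),w-s\rangle\\
&\le2(\Omega+\delta)+3\mu\le3(\Omega+\mu).
\end{aligned}$$

By (2) and the convexity of the quadratic term, for $t\in[0,1]$,
$$F\big(w+t\theta(s-w)\big)\le F(w)-t\mu+4C(\Omega+\mu)t^2.$$
Step (c) is the choice $t=\mu/(8C(\Omega+\mu))$. It decreases $F$ by at least
$$\frac{\mu^2}{16C(\Omega+\mu)}.\tag{6}$$
In particular, the inequality $F(w)\le\Omega$ persists.

**Step 3: the inner routine is short.** Put
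$$h=F(w)-\max\{\min_KF,\,-\delta\}+\delta.$$
We always have $h\le\Omega+2\delta\le2\Omega$. If exit (a) does not occur, then $F(w)>-\delta$, and hence $h\ge\delta$.

If exit (b) does not occur either, then (4) gives $h\le\Gamma+\delta\le2\Gamma$. Thus $\mu\ge\sqrt{\delta h/2}$, and this last quantity is at most $\Omega$. Since (6) increases with $\mu$, step (c) decreases $h$ by at least $\delta h/(64C\Omega)$.

After $i$ such steps, $h\le2\Omega\exp(-i\delta/(64C\Omega))$. One call therefore makes at most
$$2+64C\,\frac\Omega\delta\ln\frac{2\Omega}\delta\tag{7}$$
queries.

**Step 4: each phase halves the error bound.** Assume that $f(x)-f^*\le6\delta$ when a phase begins. This holds for the first phase by Theorem 1. Suppose that every point queried in the phase has error greater than $3\delta$.

Each exit (a) lowers $f(x)$ by at least $\delta/k$. There are therefore fewer than $3k$ such exits.

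At an exit (b), we have $\Gamma\le\delta$ and $f(y)>f(x)-\delta/k$. Apply (3) at $v=w^*$, and use $w-y=(k-1)(y-x)$:
$$\begin{aligned}
\lambda\|u-w^*\|^2-\lambda\|s-w^*\|^2
&\ge\langle\nabla f(y),w-w^*\rangle-\Gamma\\
&=\langle\nabla f(y),y-w^*\rangle+(k-1)\langle\nabla f(y),y-x\rangle-\Gamma\\
&\ge f(y)-f^*+(k-1)\big(f(y)-f(x)\big)-\delta\\
&>\delta.
\end{aligned}$$
At the start of the phase, $\lambda\|\Pi_K(0)-w^*\|^2\le\lambda R^2=k\delta$. So there are fewer than $k$ exits (b).

This contradicts the fact that the phase has $4k$ exits. Hence the phase ends with $f(x)-f^*\le3\delta$, which is the hypothesis needed for the next phase.

The last phase has $\varepsilon/6<\delta\le\varepsilon/3$, so the output has error at most $\varepsilon$. Summing $4k$ times (7) over the geometric sequence of values of $\delta$ gives the query bound. ∎

For $T\ge2k$ and fixed $C$, the error after $T$ queries is thus $O\big(V\,(k/T)\log(T/k)\big)$. The rate $V/T^\zeta$ sought in [1] is attainable for every $\zeta<1$, provided that queries are counted in blocks of $k$. The next result gives the statistical conclusion in the form used there.

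**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and (1) holds with $V_1\ge GR$. Let $n=2m$. Given $L_m$, one can find $w_n\in\mathcal H$ with*
$$\mathbb E\big[L_n(w_n)-\min_{\mathcal H}L_n\big]\le V_n$$
*using the following number of queries to $L_n$:*

- *$O\big(p^4[1+(M_pR^{p+1}/V_n)^{2/(3p+1)}]\big)$ under Assumption 4;*
- *$O\big(1+(\beta R)^{2/3}\big)$ for logistic regression with features of norm at most $\beta$.*

*Proof.* Let $X=\operatorname{osc}(L_n-L_m)$. By (1), $\mathbb EX\le2(V_m+V_n)\le5V_n$.

Each loss enters $L_n-L_m$ with coefficient $\pm1/n$. Replacing one sample therefore changes $X$ by at most $4GR/n$. The Efron–Stein inequality gives $\operatorname{Var}X\le8G^2R^2/n\le8V_n^2$, so $\mathbb EX^2\le33V_n^2$.

Run Algorithm 1 with $V=33V_n$ and $\varepsilon=V_n/2$, taking $C$ and the smallest admissible $k$ from Lemma 1. Stop at the query budget of Theorem 2 and return the best queried point.

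If $X\le66V_n$, the error is at most $V_n/2$. Otherwise the output is no worse than the minimizer of $L_m$, whose error is at most $X$ by Theorem 1. The expected error is thus at most
$$\frac{V_n}2+\frac{\mathbb EX^2}{66V_n}\le V_n.\qquad∎$$

## 4 Optimality and Total Cost

### 4.1 A Matching Lower Bound

Error $2V$ requires no queries. We now show that error $3V/2$ already requires the full count of Theorem 2.

**Theorem 3.** *For every integer $p\ge1$ there is $c_p>0$ with the following property. Let $M_p,R,V>0$, and let $T$ be an integer with*
$$1\le T\le c_p\,(M_pR^{p+1}/V)^{2/(3p+1)}.$$
*In dimension $d=O(T^5)$ there are a function $g$ and a random function $f$ such that:*

1. *Both satisfy Assumptions 2 and 4, and $|f-g|\le V$ on all of $\mathbb R^d$.*
2. *The function $f$ has a global minimizer in $\mathcal H$.*
3. *Any randomized algorithm that knows $g$ and makes fewer than $T$ queries to $f$ has error greater than $3V/2$ with probability at least $9/10$.*

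*This holds even if queries may lie anywhere in $\mathbb R^d$ and return all derivatives of $f$.*

We start from Nemirovski's maximum of shifted linear functions [4], whose smoothed versions underlie the lower bounds of [13, 20]. We combine it with a known function that hides it up to a uniformly bounded difference.

*Proof.* **Construction.** Put $A=60T$, $q=36A^2T$ and $d=10T^2q$. Let $i_1,\dots,i_T$ be independent and uniform in $\{1,\dots,d\}$. Define
$$r(x)=\max_i\,(x_i-1)_+,\qquad W(x)=\max\Big\{2r(x),\ \frac{\operatorname{dist}(x,[-1,1]^d)}{\sqrt T}-A\Big\}-A,$$
and, for $1\le t\le T$,
$$\chi_t(x)=\max_{s\le t}\,(x_{i_s}-10s),\qquad U_t=\max\{W,\chi_t\}.$$
The functions $W$ and $U_t$ are convex and $2$-Lipschitz. Since $\chi_t\le r$ and $W\ge2r-A$,
$$-A\le W\le U_t\le W+A.\tag{8}$$

Fix an even, infinitely differentiable function $\varphi$ supported in $[-1,1]$ with $\int\varphi^2=1$. Let $\xi$ have density $\Phi^2$, where $\Phi(\xi)=\prod_i\varphi(\xi_i)$. Write $\bar U(x)=\mathbb E\,U(x+\xi)$ for any function $U$. With $\rho=R/(60T^{3/2})$, set
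$$f(w)=\frac V{30T}\,\bar U_T(w/\rho),\qquad g(w)=\frac V{30T}\Big(\bar W(w/\rho)+\frac A2\Big).$$
Both functions are convex, and $g$ does not depend on the indices. By (8), $|f-g|\le V$.

**Smoothness.** Let $v$ be a unit vector. By Plancherel's theorem,
$$\|\partial_v^j\Phi\|_2^2=\mathbb E\langle v,\omega\rangle^{2j},$$
where the coordinates of $\omega$ are independent with density $|\hat\varphi|^2$. They are symmetric and have all moments. The inequalities of Khintchine and Jensen give, for $j\ge1$,
$$\mathbb E\langle v,\omega\rangle^{2j}\le(2j-1)!!\;\mathbb E\Big(\sum_iv_i^2\omega_i^2\Big)^j\le(2j-1)!!\;\mathbb E\,\omega_1^{2j}.$$

By the Leibniz rule and Cauchy–Schwarz, $\|\partial_v^j(\Phi^2)\|_1$ is therefore bounded in terms of $j$ alone. Put one derivative on the Lipschitz function and the other $j$ on the density. After rescaling, this gives constants $C_j$ such that
$$|\partial_v^{j+1}f|,\ |\partial_v^{j+1}g|\le C_j\,\frac{V\,T^{(3j+1)/2}}{R^{j+1}}\qquad(j\ge0).\tag{9}$$
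Assumption 4 follows with $c_p=C_p^{-2/(3p+1)}$.

**The minimizer.** Let $x^\circ$ equal $-A$ on the coordinates $i_1,\dots,i_T$ and zero elsewhere. Then $\|x^\circ\|\le A\sqrt T$. For $\xi\in[-1,1]^d$, we have $W(x^\circ+\xi)=-A$ and $\chi_T(x^\circ+\xi)\le-A$. By (8),
$$\bar U_T(x^\circ)=-A=\min\bar U_T.$$
Thus $\rho x^\circ\in\mathcal H$ is a global minimizer of $f$.

**What a query reveals.** Work in the coordinates $x=w/\rho$. Call $x$ *spread* if more than $q$ of its coordinates exceed $3$ in absolute value. Let $\|x'-x\|_\infty\le3/2$.

If $x$ is spread, then $\operatorname{dist}(x',[-1,1]^d)\ge\sqrt q/2=3A\sqrt T$. Hence
$$W(x')\ge\max\{2r(x')-A,\ A\}\ge r(x')\ge\chi_T(x').$$
So $\bar U_T=\bar U_t=\bar W$ near $x$ for every $t$, and $\bar U_T(x)\ge A$.

Suppose instead that $|x_{i_s}|\le3$ for all $s\ge t$. For $s>t$,
$$x'_{i_s}-10s\le4.5-10(t+1)<-4.5-10t\le x'_{i_t}-10t.$$
Again $\bar U_T=\bar U_t$ near $x$.

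**The algorithm fails.** Fix the algorithm's random seed. We may assume that it makes exactly $T-1$ queries. Simulate it by answering query $t$ with $\bar U_t$. Call the queries $x^1,\dots,x^{T-1}$ and the output $x^T$. Each $x^t$ depends only on $i_1,\dots,i_{t-1}$.

Consider the event that some $x^t$ is not spread and has $|x^t_{i_s}|>3$ for some $s\ge t$. By independence and a union bound, its probability is at most $T^2q/d=1/10$.

Outside this event, induction on $t$ shows that the simulated run equals the real run. The output is then spread or satisfies $|x^T_{i_T}|\le3$. In both cases $\bar U_T(x^T)\ge-3-10T$. Its error for $f$ is at least
$$\frac V{30T}\,(60T-10T-3)>\frac{3V}2.$$
Averaging over the seed completes the proof. ∎

Theorems 2 and 3 determine the stage complexity up to constants for every fixed $p$ and every fixed ratio $\varepsilon/V\le3/2$.

### 4.2 Charging Every Sample Size

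Algorithm 1 may do substantial work with the previous risk. We now charge for all queries. Here $(L_n)$ is any sequence of approximations to $L$, and closeness is measured over $\mathbb R^d$, as in [3].

**Theorem 4.** *Let $N=2^J$. Suppose that $L_1,\dots,L_N$ satisfy Assumptions 2–4, that $\sup_{\mathbb R^d}|L_n-L|\le V_1n^{-\alpha}$ for all $n\le N$, and that $L_N$ has a global minimizer in $\mathcal H$. The worst-case expected total complexity of minimizing $L_N$ to accuracy $V_N$ is*
$$\text{at least }\ c\,N^{1+2\alpha/(3p+1)}\qquad\text{and at most }\ c'\,N^{1+\alpha/(p+1)}\log N$$
*for all large $N$. The positive constants $c,c'$ depend only on $p,\alpha,V_1,R,M_1,M_p$.*

The upper bound combines multilevel sampling [21], variance reduction [22] and accelerated proximal steps [10].

*Proof.* **Lower bound.** Apply Theorem 3 with $V=V_N$. Set $L_n=g$ for $n<N$, and $L_N=L=f$. Reducing $T$ by a constant factor if necessary, (9) also gives Assumption 3. An algorithm that reaches accuracy $V_N$ must, with constant probability, make at least $T$ queries of cost $N$.

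**Upper bound.** Put $h_0=L_1$ and $h_j=L_{2^j}-L_{2^{j-1}}$, so that $L_N=\sum_{j=0}^Jh_j$. Let
$$\nu=\alpha\,\frac{p-1}{p+1}<\frac12.$$
The Landau–Kolmogorov inequality [23] states that a bounded function $\phi$ on the line with a Lipschitz $p$-th derivative satisfies
$$\|\phi''\|_\infty\le B_p\,\|\phi\|_\infty^{(p-1)/(p+1)}\,\|\phi^{(p+1)}\|_\infty^{2/(p+1)}$$
for a constant $B_p$. Apply it to $h_j$ along every line. It shows that $\nabla h_j$ is $b_j$-Lipschitz, where $b_j=b\,2^{-j\nu}$ for a constant $b$. Taking $b\ge M_1$ covers $j=0$.

Set $\lambda=b_J$. Sample levels $j\in\{0,\dots,J\}$ with probabilities $\pi_j\propto2^{-j(\nu+1/2)}$. Then
$$S:=\sum_j\frac{b_j^2}{\pi_j}=O(N^{1/2-\nu}),\qquad\sum_j\pi_j2^j=O(N^{1/2-\nu}).\tag{10}$$
Cauchy–Schwarz gives $S\ge(\sum_jb_j)^2\ge\lambda^2$.

Given $y$, let $\hat x$ minimize $\Psi(x)=L_N(x)+\frac\lambda2\|x-y\|^2$. An *epoch* starts at a point $\bar x$, computes $\nabla L_N(\bar x)$, and repeats $x\leftarrow x-\eta v$, where $\eta=\lambda/(8S)$ and
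$$v=\nabla L_N(\bar x)+\frac{\nabla h_j(x)-\nabla h_j(\bar x)}{\pi_j}+\lambda(x-y),\qquad j\sim\pi.$$
We have $\mathbb Ev=\nabla\Psi(x)$ and $\|\nabla\Psi(x)\|\le2\sqrt S\,\|x-\hat x\|$. Therefore
$$\mathbb E\|v\|^2\le4S\|x-\hat x\|^2+S\|x-\bar x\|^2\le6S\|x-\hat x\|^2+2S\|\bar x-\hat x\|^2.$$
Since $\Psi$ is $\lambda$-strongly convex,
$$\mathbb E\|x-\eta v-\hat x\|^2\le(1-\eta\lambda)\|x-\hat x\|^2+\frac{\eta\lambda}4\|\bar x-\hat x\|^2.$$
An epoch of $\lceil2/(\eta\lambda)\rceil=O(N^{1/2+\nu})$ steps thus halves the expected squared distance to $\hat x$. By (10), its expected cost is $O(N)$.

Starting at $y$, run epochs until
$$\|\nabla L_N(x)+\lambda(x-y)\|\le\lambda\|x-y\|.\tag{11}$$
This holds as soon as $\|x-\hat x\|\le\lambda\|y-\hat x\|/(M_1+2\lambda)$. The probability of needing more than $i$ epochs is therefore at most $2^{-i}(M_1/\lambda+2)^2$. So (11) is reached at expected cost $O(N\log N)$.

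Finally, we use the accelerated hybrid proximal extragradient method [10]. Started at zero, it makes $i$ calls to any procedure achieving (11), uses the gradients at the returned points, and has error at most $2\lambda R^2/i^2$. Accuracy $V_N$ is reached with
$$i=O(N^{(\alpha-\nu)/2})=O(N^{\alpha/(p+1)}).\qquad∎$$

For $p=1$, the lower bound has the order $N^{1+\alpha/2}$ attained by accelerated gradient descent. The exponent in [3] therefore cannot be improved using smoothness and closeness in value alone. For every $p\ge2$, the upper bound improves it by a power of $N$.

## 5 Discussion

The question raised in [1] was whether closeness of consecutive risks makes each doubling cheap without strong convexity. Its answer depends on the order of smoothness. With a Lipschitz gradient only, complete knowledge of the previous risk saves at most a constant factor in the worst case. With a Lipschitz $p$-th derivative, one sublevel set lets gradients attain the optimal $p$-th order rate. Neither the rest of the previous risk nor higher derivatives of the new one improve that rate. For logistic regression, the loss used in the experiments of [1], a number of full gradients independent of $n$ does suffice at every stage.

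The lower bounds concern guarantees that follow from closeness in value. The hard pair is not generated by independent sampling. Independent samples carry further information, such as unbiased gradients and concentrated Hessians, which stochastic gradient methods and statistical preconditioning can exploit. We have not optimized constants or run experiments, and the practical value of Algorithm 1 depends on the cost of projecting onto $K$.

Three questions remain open: the exact dependence on $V/\varepsilon$ when this ratio grows, the optimality of the factor $(\beta R)^{2/3}$ for logistic regression, and the exact exponent in Theorem 4 for $p\ge2$.

## References

[1] H. AlQuabeh, F. AlBreiki, D. Azizov. Computational complexity of sub-linear convergent algorithms. arXiv:2209.14558, 2022.

[2] H. Daneshmand, A. Lucchi, T. Hofmann. Starting small: learning with adaptive sample sizes. ICML, 2016.

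[3] A. Mokhtari, A. Ribeiro. First-order adaptive sample size methods to reduce complexity of empirical risk minimization. NeurIPS, 2017.

[4] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[5] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[6] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.

[7] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.

[8] A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

[9] A. Ardestani-Jaafari, W. Hare, Z. Huang. Cost-aware iteration allocation for sequential multi-fidelity first-order optimization. arXiv:2610.14295, 2026.

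[10] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

[11] D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS, 2022.

[12] Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.

[13] A. Garg, R. Kothari, P. Netrapalli, S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. NeurIPS, 2021.

[14] Y. Nesterov. Superfast second-order methods for unconstrained convex optimization. *J. Optim. Theory Appl.*, 2021.

[15] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[16] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.

[17] N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.

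[18] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

[19] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.

[20] N. Agarwal, E. Hazan. Lower bounds for higher-order convex optimization. COLT, 2018.

[21] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[22] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[23] A. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *Amer. Math. Soc. Transl.*, 1949.
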